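# Influence Functions and Generalization of Linear Generative Models on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract (English)

Bombari proved that the excess Kullback–Leibler (KL) divergence $\mathcal D$ of a regularized linear generative model and its leave-one-out (LOO) influence density $\mathcal I$ satisfy $C(\sigma^2)\mathcal I\le\mathcal D\le\mathcal I$, for isotropic Gaussian data in the thermodynamic limit. We remove isotropy, Gaussianity and the limit: $\mathcal D\le\mathcal I$ holds for every distribution with finite second moments, in every dimension and for every sample size $n\ge2$. In the same generality, we improve the bound to $\frac12\log(1+2\mathcal I)$ minus an explicit leverage term, with a universal error of order $(\log n)/n$. The improved bound is an asymptotic equality in the original model. We also prove a reverse inequality whose constant has the optimal order in both sample size and regularization, and show that this constant becomes universal once large influences are clipped. Finally, a counterexample shows that the upper bound does not extend to all non-linear denoisers.

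## Abstract (Italiano)

Estendiamo la disuguaglianza $\mathcal D\le\mathcal I$ di Bombari a ogni distribuzione con momenti secondi finiti e a ogni taglia finita. La rafforziamo poi con una stima logaritmica, asintoticamente esatta nel modello originale. Dimostriamo infine una disuguaglianza inversa di ordine ottimale e diamo un controesempio per un denoiser non lineare.

# Chapter 1. Introduction

> *From one, learn to know them all.* – Virgil

Take an album of photographs and fit a generative model to it. Now pull out one photograph, fit the model again, and ask how much less likely that photograph has become. A large drop suggests that the model was leaning on it. One would like a small average drop to certify that the model is close to the one an endless album would produce. Photographs are neither Gaussian nor isotropic, and albums are finite, so a useful certificate should not depend on those idealizations.

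## 1.1 Generalization and Influence in the Literature

**Comparing two models.** Kadkhodaie et al. [2] observed that diffusion models trained on large disjoint datasets produce almost the same samples. Maillard and Goldt [3] analysed this for linear models on spiked Gaussian data. They introduced the excess KL divergence and bounded it asymptotically through the overlap of two models. Wang, Zavatone-Veth and Pehlevan [4] study the variability of linear denoisers across datasets by random matrix methods.

**Using one model.** The LOO change in log-likelihood was used as a memorization score by van den Burg and Williams [5]. Bombari [1] related it to the excess KL divergence. For data $\mathcal N(0,\mathbb I_d)$, ridge $\sigma^2$, and $n,d\to\infty$ proportionally, Theorem 3.2.1 and Section 3.3 of [1] give
$$c(\sigma^{-2})\,\mathcal I\le\mathcal D\le\mathcal I,\qquad c(\kappa):=\frac{(1+\kappa)\log(1+\kappa)-\kappa}{\kappa^2},\quad c(0):=\tfrac12. \tag{1.1}$$
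The proof rests on the Marchenko–Pastur equation. Spiked covariances, finite sizes and non-linear denoisers are left open there.

**Distribution-free results.** For least squares, Mourtada [6] expressed the minimax risk through leverage scores under arbitrary designs. That work is close to ours in spirit but concerns a quadratic loss. We know of no earlier distribution-free comparison of $\mathcal D$ and $\mathcal I$.

## 1.2 Contribution

Fix $n\ge2$, $d\ge1$ and $\sigma^2>0$. Let $x_1,\dots,x_n$ be i.i.d. from **any** law $P$ on $\mathbb R^d$ with finite $\Sigma=\mathbb E\,xx^\top$. Put
$$\alpha=n/d,\qquad \lambda=n\sigma^2,\qquad \kappa=\|\Sigma\|_{\rm op}/\sigma^2,\qquad B=\Sigma+\sigma^2\mathbb I .$$
With the conventions of [1], the full and LOO models are
$$S=\lambda\mathbb I+\sum_jx_jx_j^\top,\quad S_{(-i)}=S-x_ix_i^\top,\quad \hat p=\mathcal N\Big(0,\frac Sn\Big),\quad \hat p_{(-i)}=\mathcal N\Big(0,\frac{S_{(-i)}}{n-1}\Big).$$
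The influence of $x_i$ is $\Delta_i=\log\hat p(x_i)-\log\hat p_{(-i)}(x_i)$, and its leverage is $h_i=x_i^\top S^{-1}x_i$. Define
$$\mathcal D=\frac1d\,\mathbb E\,d_{\rm KL}\big[\hat p\,\|\,\mathcal N(0,B)\big],\qquad \hat{\mathcal I}=\frac1{nd}\sum_i\Delta_i,\qquad \mathcal I=\mathbb E\,\hat{\mathcal I}.$$
Thus $\mathcal D$ compares the trained model with its infinite-data limit.

Let $\varepsilon_n=\log\frac n{n-1}$. Changing the normalization from $n$ to $n-1$ gives $\Delta_i=d\varepsilon_n/2$ even when all data are zero and $\mathcal D=0$. Lower bounds on $\mathcal D$ must discount this offset, so we set
$$\Delta_i^\circ=\Delta_i-\tfrac d2\varepsilon_n,\qquad \mathcal I^\circ=\mathcal I-\tfrac12\varepsilon_n .$$
Finally, let $\ell(t)=t-1-\log t\ge0$.

**Main Theorem.** *For all $P,n,d,\sigma^2$ as above,*
$$\mathcal D\le\mathcal I, \tag{A}$$
$$\mathcal D\le\frac12\log(1+2\mathcal I)-\frac\alpha2\,\mathbb E\,\ell(1-h_1)+\frac{3+\log n}{n}, \tag{B}$$
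$$\frac1d\,\mathbb E\min\Big\{\Delta_1^\circ,\frac n4\Big\}\le84\,\mathcal D, \tag{C}$$
$$\mathcal I^\circ\le\Big(\frac{1+1/n}{c(\kappa)}+\frac{11\kappa}{n-1}\Big)\mathcal D. \tag{D}$$

Bounds (A) and (D) contain (1.1) as a limiting case. They settle the spiked and finite-size questions of [1].

Bound (B) improves (1.1) even in its own setting, where it gives the exact limit of $\mathcal D$ (Proposition 4.1.1). For example, when $\alpha<1$ and $\sigma\to0$, the bound $\mathcal I$ grows like $\sigma^{-2}$, while (B) grows like $\log\sigma^{-2}$.

Chapter 4 also shows that the function $\frac12\log(1+2\mathcal I)$, the order of the clipping level in (C), and the order of the constant in (D) are all optimal.

**Origin of the tools.** Generalization gaps have been written as symmetrized divergences in other settings [7]. The proof of (A) follows the tensorization scheme for entropies [8, 9] and uses a case of the Lieb–Ando convexity theorem [10]. The proof of (B) is an interpolation in the tradition of Guerra and Toninelli [11]. Its two-point determinant computation also appears in Xie's symmetrization argument [12], and its Gaussian step resembles capacity bounds for multi-antenna channels [13]. The scalar comparison in (D) is the one of [1, Section 3.3]. The results we quote are stated in Appendix A.

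# Chapter 2. Influence Functions

> *The drop hollows out the stone.* – Ovid

## 2.1 Definitions and Setup

For positive definite $A,A'$ we have $2d_{\rm KL}[\mathcal N(0,A)\|\mathcal N(0,A')]=\operatorname{Tr}\ell(A'^{-1}A)$. Since $\mathbb ES=nB$,
$$2d\,\mathcal D=\mathbb E\operatorname{Tr}\ell(M)=\log\det(nB)-\mathbb E\log\det S,\qquad M:=S^{1/2}(nB)^{-1}S^{1/2}. \tag{2.1}$$
The vectors $y_i=S^{-1/2}x_i$ satisfy
$$|y_i|^2=h_i,\qquad \sum_iy_iy_i^\top=\mathbb I-\lambda S^{-1}\prec\mathbb I. \tag{2.2}$$
In particular $h_i<1$ and $\sum_ih_i\le d$. The Sherman–Morrison identity gives
$$u_i:=x_i^\top S_{(-i)}^{-1}x_i=\frac{h_i}{1-h_i}\le\frac{|x_i|^2}\lambda,\qquad u_i-h_i=u_ih_i,\qquad \ell(1-h_i)=\log(1+u_i)-h_i .$$
We drop the index when it plays no role.

The determinant lemma yields formula (2.23) of [1], which in our notation reads
$$2\Delta^\circ=n\,uh-u-\log(1+u). \tag{2.3}$$
The trapezoid rule gives $\log(1+u)\le(u+h)/2$. Hence
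$$(n-\tfrac32)\,uh-2h\le2\Delta^\circ\le n\,uh. \tag{2.4}$$

## 2.2 The Influence as a Sum of Divergences

**Lemma 2.2.1.** *For every dataset,*
$$\Delta_i=n\,d_{\rm KL}[\hat p\,\|\,\hat p_{(-i)}]+(n-1)\,d_{\rm KL}[\hat p_{(-i)}\,\|\,\hat p].$$

*Proof.* The matrix $\frac{n-1}nS_{(-i)}^{-1}S$ has one eigenvalue $\rho_i:=\frac{n-1}n(1+u_i)$, and its other $d-1$ eigenvalues equal $\frac{n-1}n$. By (2.3),
$$n\,\ell(\rho_i)+(n-1)\,\ell(1/\rho_i)=(n-1)u_i-nh_i-\log\rho_i=\varepsilon_n+2\Delta_i^\circ. \tag{2.5}$$
The same computation with $u_i=0$ shows that each other eigenvalue contributes $\varepsilon_n$. The total is $d\varepsilon_n+2\Delta_i^\circ=2\Delta_i$. ∎

## 2.3 Asymptotic Behaviour

The Main Theorem involves the mean $\mathcal I$. A single trained model suffices to estimate it.

**Proposition 2.3.1.** *Let $L\ge1$ and $\tau_L=\mathbb E(|x|^2/\lambda-L)_+$. With probability at least $1-\delta$,*
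$$\mathcal I\le\hat{\mathcal I}+\frac\alpha2\tau_L+\frac{(1+L)^2}d\sqrt{2n\log(1/\delta)} .$$
*Moreover, $\mathbb E|\hat{\mathcal I}-\mathcal I|\le\alpha\tau_L+(1+L)^2\sqrt n/d$.*

*Proof.* By (2.3), $2d\hat{\mathcal I}=d\varepsilon_n+\sum_if(u_i)$, where
$$f(u)=\frac{u^2}{1+u}-\frac{u+\log(1+u)}n .$$
This function is 1-Lipschitz on $[0,\infty)$ and nondecreasing on $[1,\infty)$. Put $F=\sum_if(u_i\wedge L)$. Then $\sum_if(u_i)-F$ is nonnegative, with mean at most $n\tau_L$.

Replacing $x_j$ by $0$ sends $h_j$ to $0$ and increases each other $h_i$ by $\langle y_i,y_j\rangle^2/(1-h_j)$. By (2.2), $\sum_{i\ne j}\langle y_i,y_j\rangle^2\le h_j-h_j^2$. So the leverages change by at most $2$ in total.

As a function of $h$, $f(u\wedge L)$ is $(1+L)^2$-Lipschitz. Replacing one sample by another therefore changes $F$ by at most $4(1+L)^2$. Both claims follow from Fact A.1. ∎

Consequently $\hat{\mathcal I}-\mathcal I\to0$ in $L^1$ in the thermodynamic limit whenever $|x|^2/d$ is uniformly integrable. This covers every law on $[-1,1]^d$ and every centred Gaussian law with $\operatorname{Tr}\Sigma=O(d)$.

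# Chapter 3. Bounds on $\mathcal D$

> *There is a measure in things; there are, in short, fixed bounds.* – Horace

## 3.1 Bounding the Divergence at Finite Size

**Theorem 3.1.1.** *Bound (A) holds. More precisely,*
$$\mathcal D\le\mathcal I-\frac{n-1}d\,\mathbb E\,d_{\rm KL}[\hat p_{(-1)}\|\hat p]\qquad\text{and}\qquad\mathcal D\le\frac\alpha2\,\mathbb E\,\ell(1+u).$$

*Proof.* For $A\succ0$, let
$$G(A)=\log\det(A+\Sigma)-\mathbb E\log\det(A+xx^\top).$$

**Convexity of $G$.** The second derivative of $G$ in a symmetric direction $V$ is
$$\mathbb E\,q(A+xx^\top)-q(A+\Sigma),\qquad q(T)=\operatorname{Tr}(T^{-1}VT^{-1}V).$$
Differentiation under the expectation is allowed because $(A+xx^\top)^{-1}\preceq A^{-1}$. By Jensen's inequality, it suffices to show that $q$ is convex.

After a congruence, which only changes $V$, we may check this at $T=\mathbb I$. For symmetric $U$, the coefficient of $t^2$ in $q(\mathbb I+tU)$ is $\operatorname{Tr}(UVUV)+2\|UV\|_F^2$. This is nonnegative by Cauchy–Schwarz.

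**Replacing one sample at a time.** Put
$$A_k=\lambda\mathbb I+\sum_{j<k}x_jx_j^\top+(n-k)\Sigma=\mathbb E[S_{(-n)}\mid x_1,\dots,x_{k-1}].$$
We have $A_1+\Sigma=nB$, $A_k+x_kx_k^\top=A_{k+1}+\Sigma$ and $A_n+x_nx_n^\top=S$. So (2.1) telescopes into $2d\mathcal D=\sum_{k=1}^n\mathbb EG(A_k)$. Since $(A_k)$ is a martingale and $G$ is convex,
$$n\,G(A_1)\le2d\,\mathcal D\le n\,\mathbb E\,G(S_{(-n)}). \tag{3.1}$$

**Choosing a reference matrix.** For all deterministic $A,T\succ0$,
$$\mathbb E\operatorname{Tr}\ell\big(T^{-1}(A+xx^\top)\big)=G(A)+\operatorname{Tr}\ell\big(T^{-1}(A+\Sigma)\big)\ge G(A). \tag{3.2}$$
Apply this conditionally on $A=S_{(-n)}$. The choice $T=\frac n{n-1}A$ gives $d\mathcal D\le n\,\mathbb E\,d_{\rm KL}[\hat p\|\hat p_{(-n)}]$, and Lemma 2.2.1 yields the first claim. The choice $T=A$ yields the second. ∎

## 3.2 The Logarithmic Bound

Let $\eta=\sum_{j=0}^{(n\wedge d)-1}(n-j)^{-1}$. This is the sum of the $n\wedge d$ smallest numbers among $1,\frac12,\dots,\frac1n$, so $\eta/d\le(1+\log n)/n$.

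**Theorem 3.2.1.** *Bound (B) holds. More precisely,*
$$2\mathcal D\le\log\big(1+\alpha\,\mathbb E[uh]\big)-\alpha\,\mathbb E\,\ell(1-h)+\frac{2\eta}d. \tag{3.3}$$

We will compare $P$ with a Gaussian law built from the mean LOO precision matrix $\Theta=\mathbb E\,S_{(-1)}^{-1}$. For a law $Q$ with finite second moments, write
$$\Psi(Q)=\mathbb E\log\det\Big(\mathbb I+\lambda^{-1}\sum_{i=1}^n\xi_i\xi_i^\top\Big),\qquad\xi_i\overset{\rm iid}\sim Q .$$

### 3.2.1 Concavity in the data distribution

**Lemma 3.2.2.** *For every such $Q$ and $\xi\sim Q$,*
$$\Psi(Q)\le\Psi(P)+n\log\big(1+\mathbb E\,\xi^\top\Theta\xi\big)-n\,\mathbb E\log(1+u).$$

*Proof.* Let $\nu=Q-P$. The function $g(t)=\Psi(P+t\nu)$ is a polynomial on $[0,1]$. Since $\nu$ has total mass zero,
$$g''(t)=n(n-1)\,\mathbb E\iint\log\det(A+xx^\top+x'x'^\top)\,\nu(dx)\,\nu(dx'),$$
where $A$ is $\lambda\mathbb I$ plus the rank-one terms of $n-2$ independent samples from $P+t\nu$.

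Set $a=x^\top A^{-1}x$ and $v=A^{-1/2}x/\sqrt{1+a}$, and define $a',v'$ likewise. Then
$$\det(A+xx^\top+x'x'^\top)=\det A\cdot(1+a)(1+a')\big(1-\langle v,v'\rangle^2\big).$$
The logarithms of the first three factors integrate to zero. The last factor gives
$$\iint\log\big(1-\langle v,v'\rangle^2\big)\,d\nu\,d\nu=-\sum_{k\ge1}\frac1k\Big\|\int v^{\otimes2k}\,d\nu\Big\|^2\le0 .$$
The series may be integrated termwise because $0\le-\log(1-\langle v,v'\rangle^2)\le\log(1+a)$.

Hence $g(1)\le g(0)+g'(0)$. By the determinant lemma,
$$g'(0)=n\,\mathbb E\log(1+\xi^\top S_{(-1)}^{-1}\xi)-n\,\mathbb E\log(1+u),$$
with $\xi$ independent of the data. Apply Jensen's inequality to the first term. ∎

### 3.2.2 The Gaussian reference

**Lemma 3.2.3.** *Let $t_1,\dots,t_d\in[0,1)$ have sum $r<n$. Put $\mu=n-r$ and $\Gamma=\operatorname{diag}\big(\frac{t_k}{\mu(1-t_k)}\big)$. Then*
$$\Psi\big(\mathcal N(0,\lambda\Gamma)\big)\ge-\sum_k\log(1-t_k)+n\log\frac n\mu-r-2\eta .$$

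*Proof.* Let $W=\lambda^{-1}\sum_i\xi_i\xi_i^\top$ and expand in principal minors, $\det(\mathbb I+W)=\sum_J\det W_J$. Write $\Gamma_J=\prod_{k\in J}\Gamma_{kk}$ and $(n)_m=n(n-1)\cdots(n-m+1)$.

The minors with $\Gamma_J(n)_{|J|}=0$ vanish. For the others, Fact A.2 gives
$$\mathbb E\log\det W_J\ge\log\big(\Gamma_J(n)_{|J|}\big)-2\eta .$$
By convexity of log-sum-exp,
$$\Psi\ge\log Z-2\eta,\qquad Z:=\sum_J\Gamma_J\,(n)_{|J|}.$$

Let $R$ be a sum of independent Bernoulli$(t_k)$ variables, and let $N$ be an independent Poisson$(\mu)$ variable. For every integer $m\ge0$,
$$(n)_m\,\mu^{-m}=n!\,\mu^{-n}e^{\mu}\,\mathbb P(N=n-m). \tag{3.4}$$
Therefore
$$Z\prod_k(1-t_k)=\mathbb E\big[(n)_R\,\mu^{-R}\big]=n!\,\mu^{-n}e^\mu\,\mathbb P(R+N=n).$$

The variable $R+N$ has mean exactly $n$. Replace $N$ by a Binomial$(m,\mu/m)$ variable, apply Fact A.3, and let $m\to\infty$. This gives $\mathbb P(R+N=n)\ge e^{-n}n^n/n!$. Hence $Z\prod_k(1-t_k)\ge(n/\mu)^ne^{-r}$. ∎

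### 3.2.3 Proof of Theorem 3.2.1

Work in an eigenbasis of $\Theta$, and write the eigenvalues of $\lambda\Theta$ as $1-t_k\in(0,1]$. Since $S_{(-1)}\preceq S$, (2.2) gives
$$r=\sum_kt_k\le\mathbb E\operatorname{Tr}(\mathbb I-\lambda S^{-1})=n\,\mathbb Eh<n .$$

Take $Q=\mathcal N(0,\lambda\Gamma)$ as in Lemma 3.2.3. Then $1+\mathbb E\,\xi^\top\Theta\xi=1+r/\mu=n/\mu$. The terms $n\log(n/\mu)$ in the two lemmas cancel, leaving
$$\Psi(P)\ge-\log\det(\lambda\Theta)-r+n\,\mathbb E\log(1+u)-2\eta .$$

By (2.1), $2d\mathcal D=\log\det(nB/\lambda)-\Psi(P)$. Independence gives $\mathbb Eu=\operatorname{Tr}\Sigma\Theta$, so $\operatorname{Tr}(nB\Theta)=n\mathbb Eu+d-r$. The arithmetic–geometric mean inequality for the eigenvalues of $nB\Theta$ now yields
$$2d\,\mathcal D\le d\log\Big(1+\frac{n\mathbb Eu-r}d\Big)+r-n\,\mathbb E\log(1+u)+2\eta .$$
The right side is nondecreasing in $r$ for $r\le n\mathbb Eu$. We may therefore replace $r$ by $n\mathbb Eh$, which proves (3.3).

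To deduce (B), combine (2.4) with $\mathbb Eh\le d/n$ and $\varepsilon_n\ge1/n$:
$$1+2\mathcal I\ge\Big(1-\frac3{2n}\Big)\big(1+\alpha\,\mathbb E[uh]\big).$$
Since $-\log(1-\frac3{2n})\le\frac3n$ for $n\ge2$, the total error in (B) is at most $\frac3{2n}+\frac{1+\log n}n$. ∎

## 3.3 Closing the Sandwich

**Theorem 3.3.1.** *Bounds (C) and (D) hold.*

Both rest on the fact that large leverages force a large divergence.

### 3.3.1 Leverage forces divergence

**Lemma 3.3.2.** *For every $b\in(0,1]$,*
$$n\,\mathbb E\big(h\wedge b-\tfrac1n\big)_+^2\le4\Big(\sqrt{1+2b/3}+\sqrt b\Big)^2d\,\mathcal D .$$

*Proof.* We pass through the population leverage $w_i=x_i^\top(nB)^{-1}x_i$.

First take $A=A_1$ and $T=nB$ in (3.2). With $z=(nB)^{-1/2}x$, this gives
$$G(A_1)=\mathbb E\operatorname{Tr}\ell\big(\mathbb I+zz^\top-\mathbb Ezz^\top\big).$$
Since $\mathbb Ezz^\top\preceq\mathbb I/n$, the matrix inside has an eigenvalue at least $1+w-1/n$. For $a\ge0$, Jensen's inequality gives
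$$\ell(1+a)=a^2\int_0^1\frac{s\,ds}{1+as}\ge\frac{a^2}{2(1+2a/3)} .$$
The left half of (3.1) then implies
$$n\,\mathbb E\big(w\wedge b-\tfrac1n\big)_+^2\le4(1+2b/3)\,d\mathcal D. \tag{3.5}$$

Next, note that $y_i^\top My_i=w_i$. By (2.2), $\ell(M)\succeq0$, and Jensen's inequality in an eigenbasis of $M$,
$$\operatorname{Tr}\ell(M)\ge\sum_iy_i^\top\ell(M)y_i\ge\sum_{i:\,x_i\ne0}h_i\,\ell(w_i/h_i).$$
When $0<w\le h$,
$$h\,\ell(w/h)=\int_w^h\frac{h-s}s\,ds\ge\frac{(h\wedge b-w\wedge b)^2}{2b}.$$
Taking expectations and using (2.1), we obtain
$$n\,\mathbb E(h\wedge b-w\wedge b)_+^2\le4b\,d\mathcal D. \tag{3.6}$$
Minkowski's inequality combines (3.5) and (3.6) into the claim. ∎

Set $\zeta_i=(1-1/\rho_i)_+=\frac n{n-1}(h_i-\frac1n)_+$. Since $4(\sqrt{5/3}+1)^2<21$, the case $b=1$ gives
$$n\,\mathbb E\zeta^2\le21\Big(\frac n{n-1}\Big)^2d\mathcal D\le84\,d\mathcal D. \tag{3.7}$$

### 3.3.2 Proof of (C)

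If $h\le1/n$, then $\Delta^\circ\le0$ by (2.3). Otherwise (2.5) gives
$$2\Delta^\circ\le n(\rho+\rho^{-1}-2)=\frac{n\zeta^2}{1-\zeta}.$$
For $\zeta\le\frac12$ this yields $\Delta^\circ\le n\zeta^2$, and for $\zeta>\frac12$ we have $n/4\le n\zeta^2$. In all cases $\min\{\Delta^\circ,n/4\}\le n\zeta^2$, and (3.7) applies. ∎

### 3.3.3 Proof of (D)

Let $K=S^{-1/2}\Sigma S^{-1/2}$. Using $\mathbb E\operatorname{Tr}M=d$ and (2.2), define $\mathcal J$ by
$$2d\,\mathcal J:=\mathbb E\operatorname{Tr}(M+M^{-1}-2\mathbb I)=n\big(\mathbb E\operatorname{Tr}K-\mathbb Eh\big).$$
Every eigenvalue of $M$ is at least $1/(1+\kappa)$. The ratio
$$\frac{\ell(t)}{t+t^{-1}-2}=\int_0^1\frac{st\,ds}{1-s+st}$$
increases with $t$ and equals $c(\kappa)$ at $t=1/(1+\kappa)$. Thus $c(\kappa)\mathcal J\le\mathcal D$. It remains to compare $\mathcal I^\circ$ with $\mathcal J$.

Put $k_i=y_i^\top Ky_i$. Independence and Sherman–Morrison give
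$$\mathbb Eu_i=\mathbb E\operatorname{Tr}\Sigma S_{(-i)}^{-1}=\mathbb E\Big[\operatorname{Tr}K+\frac{k_i}{1-h_i}\Big].$$
Average over $i$ and use $\sum_ik_i\le\operatorname{Tr}K$:
$$(n-1)\mathbb Eu=(n-1)\mathbb E\operatorname{Tr}K+\mathbb E\sum_i\rho_ik_i\le(n+1)\mathbb E\operatorname{Tr}K+\mathbb E\sum_i(\rho_i-2)_+k_i .$$

To bound the last sum, observe from (2.2) that
$$k_i\le\frac\kappa n\,y_i^\top(\lambda S^{-1})y_i\le\frac\kappa n\,h_i(1-h_i).$$
Also $(\rho_i-2)_+(1-h_i)=\frac{n-1}n(2\zeta_i-1)_+\le\frac{n-1}n\zeta_i^2$. By (3.7), the last sum has mean at most $\frac{21\kappa}{n-1}d\mathcal D$.

Finally, (2.3) and $\log(1+u)\ge h$ give
$$2d\,\mathcal I^\circ\le(n-1)\mathbb Eu-(n+1)\mathbb Eh\le\Big(1+\frac1n\Big)2d\,\mathcal J+\frac{21\kappa}{n-1}\,d\mathcal D .$$
Together with $\mathcal J\le\mathcal D/c(\kappa)$, this proves (D). ∎

# Chapter 4. Sharpness of the Bounds

> *Nothing in excess.* – Delphic maxim

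## 4.1 Equality in the Thermodynamic Limit

**Proposition 4.1.1.** *Let $P=\mathcal N(0,\mathbb I_d)$, fix $\sigma^2>0$, and let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Then both sides of (B) have the same limit.*

*Proof.* Let $h_*$ be the limiting leverage of Fact A.4 and $u_*=h_*/(1-h_*)$. The bound $u\le|x|^2/\lambda$ gives uniform integrability. So $\mathbb E\ell(1-h)\to\ell(1-h_*)$ and, by (2.4) and Fact A.4,
$$1+2\mathcal I\to1+\alpha u_*h_*=\frac{1+\kappa}{1+(1-h_*)\kappa}.$$

Take $\mu=n(1-h_*)$. Fact A.2 and (3.4) give
$$\mathbb E\det(S/\lambda)=\sum_m\binom dm(n)_m\lambda^{-m}\le n!\,\mu^{-n}e^\mu\big(1+(1-h_*)\kappa\big)^d .$$
By Stirling's formula, $\log(n!\,\mu^{-n}e^\mu)=n\ell(1-h_*)+O(\log n)$. Jensen's inequality in (2.1) now gives
$$\liminf2\mathcal D\ge\log\frac{1+\kappa}{1+(1-h_*)\kappa}-\alpha\,\ell(1-h_*),$$
which matches (B). ∎

The limiting value itself is a form of the Verdú–Shamai formula [14]. What (B) adds is that this formula, written in terms of influence and leverage, bounds $\mathcal D$ for every distribution.

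## 4.2 Optimality of the Constants

**Proposition 4.2.1.**

1. *For each $s>0$ there are problems with $n\to\infty$, $\mathcal I\to s$ and $\mathcal D\to\frac12\log(1+2s)$. In particular, the constant $1$ in (A) is optimal.*
2. *For all $n\ge2$ and $\kappa>0$, the supremum of $\mathcal I^\circ/\mathcal D$ over problems with these parameters is, up to universal factors,*
$$\frac{1+\kappa}{\min\{n,\log(e+\kappa)\}} .$$
3. *Bound (C) fails for every universal constant if $n/4$ is replaced by a level $T_n$ with $T_n/n\to\infty$.*

*Proof.* In all the examples $\Sigma=\mathbb I$ and $\sigma^2=1/\kappa$.

(1) Let $P=(1-\epsilon)\delta_0+\epsilon\,\mathcal N(0,\mathbb I/\epsilon)$ and send $\epsilon\to0$ at fixed $n,d$. Then $\mathbb E\log(1+|x|^2/\lambda)\to0$. This quantity bounds each of $\Psi(P)/n$, $\mathbb E\log(1+u)$ and $\mathbb Eh$. Moreover $\mathbb Eu=\mathbb E\operatorname{Tr}S_{(-1)}^{-1}\to d/\lambda$. Hence
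$$2\mathcal D\to\log(1+\kappa),\qquad2\mathcal I\to\varepsilon_n+\tfrac{n-1}n\kappa .$$
Choose $\kappa=2s$ and let $n\to\infty$. Small $s$ gives the claim about (A).

(2) The upper estimate is (D). For the lower one, take $P=\mathcal N(0,\mathbb I_d)$ with $d\ge n$. The matrix $S_{(-1)}$ has at least $d-n+1$ eigenvalues equal to $\lambda$, so $\mathbb Eu\ge(d-n+1)\kappa/n$. By (2.4) and $uh\ge u-1$,
$$2d\,\mathcal I^\circ\ge\tfrac14\big((d-n+1)\kappa-n\big)-2 .$$
Since $2\mathcal D\le\log(1+\kappa)$, letting $d\to\infty$ shows that the supremum is at least $\kappa/(4\log(1+\kappa))$. This suffices when $\kappa<10n$, because then $\log(e+\kappa)=O(n)$.

When $\kappa\ge10n$, consider also $d=n$. Then $2\mathcal I^\circ\ge\kappa/(8n)$. Dropping the ridge from $S$ and using Fact A.2,
$$2\mathcal D\le\log(1+\kappa^{-1})+\frac1n\log\frac{n^n}{n!}+\frac{2\eta}n\le3 .$$
So the supremum is also at least $\kappa/(24n)$.

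(3) In the last example let $\kappa\to\infty$. Then $\Delta_1^\circ\to\infty$ almost surely, and $\Delta_1^\circ\ge-\varepsilon_n/2$ by (2.5). The left side of (C), clipped at $T_n$, therefore tends to $T_n/n$, while $\mathcal D\le3/2$. ∎

By part 2, the constant of (1.1) fails at finite size when $\log\kappa\gg n$. The extra term in (D) is therefore necessary.

## 4.3 The Limit of Small Leverage

When no sample carries much weight, the bounds determine $\mathcal D$ to leading order for any data.

**Corollary 4.3.1.** *Consider a sequence of problems with $n\to\infty$, and put $m=\mathbb E[uh]$. Suppose that $n^2m\to\infty$ and $\mathbb E[uh\,\mathbf 1_{h>b}]=o(m)$ for every $b\in(0,1)$. Then $\mathcal D/\mathcal I^\circ\to\frac12$.*

*Proof.* Since $\mathbb Eh\le\sqrt m=o(nm)$, (2.4) gives $2d\mathcal I^\circ\sim nm$.

We have $\ell(1+u)\le uh$ always, and $\ell(1+u)\le uh/(2(1-b))$ when $h\le b$. Theorem 3.1.1 gives $\limsup2d\mathcal D/(nm)\le1/(2(1-b))$.

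In the other direction, $\mathbb E(h\wedge b)^2\ge(1-b-o(1))m$ and $1/n=o(\sqrt m)$. Lemma 3.3.2 gives
$$\liminf\frac{2d\mathcal D}{nm}\ge\frac{1-b}{2\big(\sqrt{1+2b/3}+\sqrt b\big)^2}.$$
Let $b\to0$. ∎

## 4.4 A Non-linear Denoiser

A diffusion model with the exact empirical score, stopped at a positive noise level, samples from a Gaussian kernel density estimate (see, for example, [15]). Take $d=\sigma=1$ and let $\varphi$ be the standard normal density. In this section only,
$$\hat p=\frac1n\sum_j\varphi(\cdot-x_j),\qquad\hat p_{(-i)}=\frac1{n-1}\sum_{j\ne i}\varphi(\cdot-x_j),\qquad\mathcal D=\mathbb E\,d_{\rm KL}[\hat p\,\|\,P*\varphi],$$
and $\Delta_i$ and $\mathcal I$ are defined from these densities as before.

**Proposition 4.4.1.** *For this model, $\mathcal D/\mathcal I$ is unbounded over $n$ and two-point laws with $\mathbb Ex^2\le1$.*

*Proof.* Fix $n\ge3$ and $a>0$, let $P=(1-\epsilon)\delta_0+\epsilon\delta_a$, and send $\epsilon\to0$. If no sample equals $a$, all influences vanish. Two or more samples equal $a$ with probability $O(\epsilon^2)$, and exactly one does with probability $n\epsilon+O(\epsilon^2)$.

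In the last case all influences are positive. The sample at $a$ has influence $\log(1+(e^{a^2/2}-1)/n)\le e^{a^2/2}/n$. With $\beta=1-e^{-a^2/2}$, each other sample has influence
$$\log\frac{1-\beta/n}{1-\beta/(n-1)}\le\frac1{n(n-2)} .$$
Hence $0<\lim_{\epsilon\to0}\mathcal I/(n\epsilon)\le(e^{a^2/2}+2)/n^2$.

Let $g=\varphi(\cdot-a)/\varphi-1$. Keeping only the same event and using lower semicontinuity of the divergence,
$$\liminf_{\epsilon\to0}\frac{\mathcal D}{n\epsilon}\ge K_n:=\int\Big[\Big(1+\frac gn\Big)\log\Big(1+\frac gn\Big)-\frac gn\Big]\varphi .$$
Fatou's lemma gives $\liminf_nn^2K_n\ge\frac12\int g^2\varphi=\frac12(e^{a^2}-1)$. The supremum of $\mathcal D/\mathcal I$ is therefore at least $(e^{a^2}-1)/(2e^{a^2/2}+4)$, which diverges as $a\to\infty$. ∎

# Chapter 5. Conclusion

> *The end crowns the work.* – Latin proverb

For the linear generative model, the comparison between excess KL divergence and LOO influence needs only i.i.d. samples with finite second moments. The bound $\mathcal D\le\mathcal I$ holds at every size. Its logarithmic refinement recovers the exact divergence in the isotropic Gaussian limit, and the reverse inequality holds with a constant of optimal order.

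**On the scope of the result.** The divergence $\mathcal D$ measures the error due to finite data. For non-Gaussian $P$ it does not include the error of using a Gaussian model. We have not optimized the numerical constants or the remainder in (B).

**Future directions.** Proposition 4.4.1 rules out an upper bound valid for all denoisers. Whether one holds for random features models remains open.

# Appendix A. Quoted Results

**Fact A.1 (Bounded differences [8]).** Let $F$ be a function of $n$ independent variables that changes by at most $a$ when one variable is changed. Then $\operatorname{Var}F\le na^2/4$, and $\mathbb P(\mathbb EF-F\ge t)\le e^{-2t^2/(na^2)}$ for $t>0$.

**Fact A.2 (Wishart determinants [16]).** Let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,\mathbb I_m)$ with $m\le n$. Then $\det\sum_ig_ig_i^\top$ is distributed as a product of independent variables $\chi_n^2,\dots,\chi_{n-m+1}^2$. In particular, its mean is $(n)_m$. Moreover $\mathbb E\log\chi_k^2=\log2+\psi(k/2)\ge\log k-2/k$, by the digamma bound $\psi(t)\ge\log t-1/t$.

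**Fact A.3 (Hoeffding [17, Theorem 5]).** Let $Y$ be a sum of $m$ independent Bernoulli variables with $\mathbb EY=mp$, and let $Y'$ be Binomial$(m,p)$. For integers $0\le a\le mp\le b\le m$,
$$\mathbb P(a\le Y\le b)\ge\mathbb P(a\le Y'\le b).$$
We use the case $a=b=mp$.

**Fact A.4 (Limiting leverage [18]; see also [1, (2.34) and (3.10)]).** Let $P=\mathcal N(0,\mathbb I_d)$, fix $\kappa=\sigma^{-2}$, and let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Then $h_1$ converges in probability to the unique $h_*\in(0,1)$ satisfying
$$\alpha h_*=\frac{(1-h_*)\kappa}{1+(1-h_*)\kappa}.$$
This fact is used only in Proposition 4.1.1.
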